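\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Ev}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Voltage Limits from Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A point cloud can be turned into an electrical circuit by joining nearby points with resistors, wiring every point to a common ground, and holding one region at voltage one. Bhattacharjee, Cloninger, Freund and Oslandsbotn proposed the resulting voltages as coordinates for dimensionality reduction. Their main theorem says that these voltages converge, as the sample grows, to the unique solution of an integral equation. Its proof controls the error at all sample points simultaneously and then propagates that control through a contraction.

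In this paper, we give a proof that needs neither step. After self-loops are added to equalize the degrees, the voltage at a point becomes a geometric mixture of plain averages over tuples of sample points. The theorem then follows by counting the tuples that contain a repeated index. The argument uses no concentration inequality, covers every measurable kernel with values in $[0,1]$ and every measurable source, and bounds the mean squared error by $2/(n\rho^2)$, where $n$ is the sample size and $\rho$ is the grounding constant.
\end{abstract}

\section{Introduction}

Many methods of non-linear dimensionality reduction build a graph on a random sample and use functions on this graph as coordinates. For the coordinates to describe the underlying distribution, they must settle down to an informative limit as the sample grows. This cannot be taken for granted. The effective resistance between two points of a large geometric graph, for example, ends up reflecting only their two degrees~\cite{luxburg}.

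Bhattacharjee, Cloninger, Freund and Oslandsbotn~\cite{bcfo} introduced coordinates that avoid this collapse. They hold a whole \emph{region} at voltage one and let current leak from every vertex to a \emph{ground} at voltage zero. Their main result, Theorems 5.2 and 5.4 of~\cite{bcfo}, is that the corresponding equation on the underlying space has a unique solution $v^*$, and that the sample voltage $v_n^*(x)$ converges to $v^*(x)$ in probability at every point $x$.

The difficulty is dependence. The voltage at $x$ is a weighted sum of the voltages at the sample points, but each of those depends on the entire sample, so the law of large numbers does not apply to the sum. We remove the difficulty with an explicit formula,
\begin{equation}\label{eq:intro}
 v_n^*(x)=\sum_{m=0}^\infty \frac{\rho}{(1+\rho)^{m+1}}\cdot\frac1{n^m}\sum_{i_1,\dots,i_m=1}^n h_m(x_{i_1},\dots,x_{i_m}).
\end{equation}
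Here the functions $h_m$ take values in $[0,1]$ and do not depend on the sample. Replacing each inner average by an integral gives $v^*(x)$. It remains to compare an average of a fixed bounded function with its integral, which we do by expanding a square.

In summary, the paper contains the following.
\begin{itemize}
\item A self-contained proof of existence, uniqueness and convergence of the grounded voltage, consisting of one geometric series and one count.
\item The bound $\Ev\,(v_n^*(x)-v^*(x))^2\le 2/(n\rho^2)$, which the proof gives directly and whose order in $n$ is optimal.
\item Exponential tail bounds, as a short corollary that the main proof does not use.
\end{itemize}
One definition in~\cite{bcfo} is printed without its ground term. We prove the theorem with the definition that the proof in~\cite{bcfo} uses, and we also find the limit under the printed one; see Remark~\ref{rem:printed}.

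Sections~\ref{sec:graphs} and~\ref{sec:metric} set up grounded graphs, first in general and then on samples. Section~\ref{sec:outline} explains the idea and compares it with the existing proof. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes. The proof of the main theorem is in Appendix~\ref{app:main}.

\subsection{Relations to other work}

\subsubsection*{Related work on large sample limits}
The model and the convergence theorem are due to~\cite{bcfo}, whose Appendix B contains the only earlier proof that we know. The same authors later treated a sink region in place of the ground~\cite{bcfo2}, a variant that we do not consider. For graphs on manifolds with shrinking bandwidth, Garc\'ia Trillos and Murray~\cite{gtm} combine pointwise consistency with a maximum principle, and Calder, Slep\v{c}ev and Thorpe~\cite{cst} also use random walks. Petit, Lambiotte and Carletti~\cite{plc} compare walks on dense graphs and on graphons term by term in a power series.

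\subsubsection*{Related work on the tools}
Each ingredient below is classical. Our contribution is to combine them into a proof of this theorem.
\begin{itemize}
\item \textbf{Random walks.} Voltages are hitting probabilities, as explained by Doyle and Snell~\cite{ds}. Walks that can be absorbed at every vertex were used in graph-based learning by Wu et al.~\cite{wu}.
\item \textbf{Uniformization.} Equalizing jump rates with self-loops goes back to Jensen~\cite{jensen}. For the related description of a regularized Laplacian on a finite graph by a randomly stopped walk, see Avrachenkov, Chebotarev and Mishenin~\cite{acm}.
\item \textbf{$V$-statistics.} The inner averages in~\eqref{eq:intro} are the statistics of von Mises~\cite{mises}, and the count in Lemma~\ref{lem:count} is a crude form of Hoeffding's variance calculation~\cite{hoeffding}. Lov\'asz and Szegedy~\cite{ls} use such counts, and bounded differences, for subgraph densities of sampled graphs.
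\end{itemize}

\section{Resistor Graphs with a Ground}\label{sec:graphs}

Consider a graph on the vertices $1,\dots,n$ with symmetric weights $W_{ij}\ge0$, regarded as conductances. Some vertices are declared to be sources. Every vertex is also joined, with conductance $\gamma>0$, to a ground held at voltage zero.

\begin{definition}[Grounded EMV]\label{def:emv}
The grounded energy-minimizing voltage (EMV) is the minimizer of
\[
 E(v)=\sum_{i<j}W_{ij}(v_i-v_j)^2+\gamma\sum_i v_i^2
\]
among all $v\in[0,1]^n$ that equal $1$ at the sources.
\end{definition}

Each edge is counted once, in agreement with the form $v^\top Lv$ and with Lemma 2.4 in~\cite{bcfo}. Counting ordered pairs would amount to halving $\gamma$. All we need to know about the EMV is Kirchhoff's law, which is verified in Appendix~\ref{app:kirchhoff}.

\begin{lemma}\label{lem:kirchhoff}
The grounded EMV exists and is unique. At every vertex $i$ that is not a source, it satisfies $\big(\gamma+\sum_jW_{ij}\big)v_i=\sum_jW_{ij}v_j$.
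\end{lemma}

\section{Grounded Graphs Sampled from Metric Spaces}\label{sec:metric}

Let $M$ be a metric space with a probability measure $\mu$. Fix a symmetric, jointly measurable kernel $k:M\times M\to[0,1]$, a measurable source region $M^s\subseteq M$, and a constant $\rho>0$. No compactness or continuity is assumed. Let $x_1,x_2,\dots$ be independent with law $\mu$, and let $\mu_n=\frac1n\sum_{i=1}^n\delta_{x_i}$ be the empirical measure.

\begin{definition}[Sample voltage]\label{def:sample}
Let $(v_1,\dots,v_n)$ be the grounded EMV for the weights $W_{ij}=k(x_i,x_j)/n^2$, the ground conductance $\gamma=\rho/n$, and the sources $\{i:x_i\in M^s\}$. Its extension $v_n^*:M\to[0,1]$ equals $1$ on $M^s$, and
\begin{equation}\label{eq:extension}
 v_n^*(x)=\frac{\sum_{j=1}^n k(x,x_j)\,v_j}{n\rho+\sum_{j=1}^n k(x,x_j)}\qquad\text{for }x\notin M^s.
\end{equation}
\end{definition}

\begin{definition}[Voltage of a measure]\label{def:voltage}
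Let $\nu$ be a probability measure on $M$. A voltage for $\nu$ is a bounded measurable function $u:M\to\R$ that equals $1$ on $M^s$ and satisfies
\begin{equation}\label{eq:voltage}
 u(x)=\frac{\int_M k(x,y)u(y)\,d\nu(y)}{\rho+\int_M k(x,y)\,d\nu(y)}\qquad\text{for }x\notin M^s.
\end{equation}
\end{definition}

For $\nu=\mu$, this is the limit equation in Theorem 5.2 of~\cite{bcfo}.

\begin{remark}\label{rem:printed}
Definition 5.3 of~\cite{bcfo} prints~\eqref{eq:extension} without the term $n\rho$. The convergence proof there (Appendix B.2) starts from~\eqref{eq:voltage} with $\nu=\mu_n$, so it concerns the function in~\eqref{eq:extension}. The term is necessary. Without it, the formula need not agree with the EMV at the sample points, and the convergence statement fails; see Corollary~\ref{cor:printed} and Section~\ref{sec:example}.
\end{remark}

\section{Outlining the proof and comparing to existing work}\label{sec:outline}

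\subsection{The contraction approach}
The proof in~\cite{bcfo} treats the right-hand side of~\eqref{eq:voltage} as a contraction in the supremum norm. This gives existence and uniqueness. Convergence takes four further steps.
\begin{enumerate}
\item Hoeffding's inequality and an estimate for ratios show that $v^*$ nearly solves the sample equation at a fixed point.
\item A leave-one-out comparison transfers this to a point of the sample.
\item A union bound makes it hold at all $n$ sample points at once.
\item The contraction turns these small residuals into a bound on $v_n^*-v^*$, first over the sample and then at $x$.
\end{enumerate}
The individual steps can be shortened, for instance by clearing the denominator or by using a maximum principle as in~\cite{gtm}. The argument still needs a stability estimate, together with a tail bound strong enough to control $n$ residuals.

\subsection{Equalizing the degrees}
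The degree $\int k(x,y)\,d\nu(y)$ is at most $1$. We add a self-loop at $x$ that brings it up to exactly $1$. A loop carries no current, so the voltage is unchanged, but the denominator in~\eqref{eq:voltage} becomes the constant $1+\rho$.

To write this down, let $\chi$ be the indicator of $M^s$ and put $\kappa(x,y)=(1-\chi(x))\,k(x,y)$. For bounded measurable $u$, define
\begin{equation}\label{eq:Q}
\begin{split}
 (Q_yu)(x)&=\kappa(x,y)\,u(y)+\big(1-\kappa(x,y)\big)\,u(x),\\
 (P_\nu u)(x)&=\int_M (Q_yu)(x)\,d\nu(y).
\end{split}
\end{equation}

\paragraph{Interpretation as a walk.}
A walker at $x$ is offered the point $y$. It moves there with probability $k(x,y)$ and otherwise stays, and it never moves once it is in the source. The function $h_m(y_1,\dots,y_m)$ in~\eqref{eq:intro} is the probability that the walker is in the source after the offers $y_1,\dots,y_m$. The measure $\nu$ only supplies the offers, and so $h_m$ does not depend on it.

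\paragraph{What is saved.}
We prove existence by a geometric series, which is the iteration of~\cite{bcfo} applied to a different operator. With this operator, each term of the series is the integral of a fixed function against a product measure. A single second-moment calculation at the one point $x$ then replaces all four steps above.

\section{Analysis of the grounded voltage}\label{sec:analysis}

Throughout, $q=1/(1+\rho)$ and $w_m=(1-q)q^m$ for $m\ge0$. These geometric weights satisfy
\begin{equation}\label{eq:weights}
 \sum_{m=0}^\infty w_m=1,\qquad \sum_{m=0}^\infty m\,w_m=\frac{q}{1-q}=\frac1\rho .
\end{equation}

\subsection{Convergence of the sample voltage}\label{sec:convergence}

We first note that the sample equation is a special case of the limit equation.

\begin{proposition}\label{prop:sample}
The function $v_n^*$ is a voltage for $\mu_n$.
\end{proposition}

\begin{proof}
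Lemma~\ref{lem:kirchhoff} and~\eqref{eq:extension} give $v_n^*(x_j)=v_j$ when $x_j\notin M^s$, and both sides equal $1$ otherwise. Substituting this in~\eqref{eq:extension} gives~\eqref{eq:voltage} with $\nu=\mu_n$.
\end{proof}

One formula therefore describes both the sample voltage and its limit.

\begin{theorem}[Existence and uniqueness]\label{thm:existence}
Every probability measure $\nu$ on $M$ has exactly one voltage $v_\nu$. It takes values in $[0,1]$ and is given by
\begin{equation}\label{eq:series}
 v_\nu=\sum_{m=0}^\infty w_m\,P_\nu^m\chi .
\end{equation}
\end{theorem}

In particular, $v_n^*=v_{\mu_n}$. We write $v^*=v_\mu$.

\begin{theorem}[Convergence]\label{thm:convergence}
For every $x\in M$ and every $n\ge1$,
\[
 \Ev\,\big(v_n^*(x)-v^*(x)\big)^2\le\frac{2}{n\rho^2}.
\]
Consequently, $v_n^*(x)\to v^*(x)$ in probability.
\end{theorem}

These two statements contain Theorems 5.2 and 5.4 of~\cite{bcfo}.

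\begin{remark}
The limit is non-trivial. For $x\notin M^s$, equation~\eqref{eq:voltage} gives
\[
 q\int_{M^s}k(x,y)\,d\mu(y)\le v^*(x)\le q,
\]
so $0<v^*(x)<1$ whenever $x$ has positive conductance to the source.
\end{remark}

\subsection{Further consequences}\label{sec:further}

The proof in~\cite{bcfo} passes through exponential estimates that are uniform over the sample. Estimates of this kind can also be read off from our formula, at the price of one standard inequality; see Appendix~\ref{app:further}.

\begin{corollary}\label{cor:tails}
For every $x\in M$, $n\ge1$ and $t>0$,
\begin{align*}
 \Pr\Big[\,|v_n^*(x)-v^*(x)|\ge\frac{\sqrt2+t}{\rho\sqrt n}\Big]&\le e^{-2t^2},\\
 \Pr\Big[\max_{i\le n}|v_n^*(x_i)-v^*(x_i)|\ge\frac{3+t}{\rho\sqrt n}\Big]&\le n\,e^{-2t^2}.
\end{align*}
Moreover, $v_n^*(x)\to v^*(x)$ almost surely.
\end{corollary}

We can also settle the other reading of the definition discussed in Remark~\ref{rem:printed}.

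\begin{corollary}\label{cor:printed}
Let $x\notin M^s$, let $a=\int k(x,y)\,d\mu(y)$, and let $\tilde v_n(x)$ be the ratio~\eqref{eq:extension} with $n\rho$ deleted. If $a>0$, then $\tilde v_n(x)$ is defined with probability tending to one and converges in probability to $(1+\rho/a)\,v^*(x)$. If $a=0$, it is almost surely undefined.
\end{corollary}

\subsection{Example}\label{sec:example}

Let $k\equiv1$ and $\mu(M^s)=s\in(0,1)$, and put $s_n=\mu_n(M^s)$. Substitution in~\eqref{eq:voltage} shows that, for $x\notin M^s$,
\[
 v^*(x)=\frac{s}{\rho+s},\qquad v_n^*(x)=\frac{s_n}{\rho+s_n}.
\]
The map $z\mapsto z/(\rho+z)$ has slope at least $\rho q^2$ on $[0,1]$. The mean squared error is therefore at least $\rho^2q^4s(1-s)/n$, and the order $1/n$ in Theorem~\ref{thm:convergence} cannot be improved. For $\rho=1$ and $s=1/2$ we have $v^*(x)=1/3$, whereas $\tilde v_n(x)\to2/3$. Thus the ground term in~\eqref{eq:extension} cannot be dropped.

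\section{Conclusion and future work}\label{sec:conclusion}

The grounded voltage at a point is decided by a walk that inspects $1/\rho$ random points on average. So few draws from a large sample rarely repeat an index, and draws with distinct indices are independent draws from $\mu$. This accounts for both the convergence theorem and its rate.

We have not revisited the shape bounds and embeddings on the sphere in~\cite{bcfo}, which are separate results. A natural next step is to adapt the count to the ungrounded setting of~\cite{bcfo2}, where the length of the walk is no longer independent of its path.

\appendix

\section{Proof of Lemma~\ref{lem:kirchhoff}}\label{app:kirchhoff}

\begin{proof}
The energy is continuous and strictly convex on a non-empty compact convex set, so it has a unique minimizer $v$. As a function of one non-source coordinate $v_i$, it is a parabola with its minimum at
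\[
 \frac{\sum_{j\ne i}W_{ij}v_j}{\gamma+\sum_{j\ne i}W_{ij}}.
\]
This number lies in $[0,1]$, so it equals $v_i$. Clear the denominator and add $W_{ii}v_i$ to both sides.
\end{proof}

\section{Proofs from Section~\ref{sec:convergence}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:existence}}

\begin{proof}
By~\eqref{eq:Q}, each value of $P_\nu u$ is an average of values of $u$. On $M^s$ we have $P_\nu u=u$. Off $M^s$ we have $(P_\nu u)(x)=u(x)+\int k(x,y)\big(u(y)-u(x)\big)\,d\nu(y)$, so that~\eqref{eq:voltage} reads $(1+\rho)u=P_\nu u$. Hence a bounded measurable $u$ is a voltage for $\nu$ if and only if
\[
 u=(1-q)\chi+qP_\nu u\qquad\text{on all of }M.
\]
The series~\eqref{eq:series} converges uniformly, has values in $[0,1]$, and solves this equation by a shift of the index. Conversely, iterating the equation shows that any bounded solution $u$ equals $\sum_{m<\ell}w_mP_\nu^m\chi+q^\ell P_\nu^\ell u$, and the last term tends to $0$ as $\ell\to\infty$.
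\end{proof}

\subsection{Proof of Theorem~\ref{thm:convergence}}

We write $\|Z\|_2=(\Ev Z^2)^{1/2}$, and $\nu^m$ for the $m$-fold product of $\nu$. The following count is the only probabilistic estimate that we need.

\begin{lemma}\label{lem:count}
If $h:M^m\to[0,1]$ is measurable, then $\big\|\int h\,d\mu_n^m-\int h\,d\mu^m\big\|_2\le m\sqrt{2/n}$.
\end{lemma}

\begin{proof}
Put $g=h-\int h\,d\mu^m$, so that $|g|\le1$. For $I=(i_1,\dots,i_m)\in\{1,\dots,n\}^m$, write $x_I=(x_{i_1},\dots,x_{i_m})$. The square of the norm in question is
\[
 \frac1{n^{2m}}\sum_{I,J}\Ev\big[g(x_I)\,g(x_J)\big].
\]
If the $2m$ entries of $(I,J)$ are distinct, then $x_I$ and $x_J$ are independent with law $\mu^m$, and the term vanishes. Every other term is at most $1$. Two given entries agree in a fraction $1/n$ of all pairs $(I,J)$, so the other terms make up a fraction at most $\binom{2m}{2}/n\le2m^2/n$.
\end{proof}

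\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Fix $x$ and put $h_m(y_1,\dots,y_m)=(Q_{y_1}\cdots Q_{y_m}\chi)(x)$, with $h_0=\chi(x)$. By~\eqref{eq:Q}, each $Q_y$ forms a convex combination of two values of its argument, with jointly measurable coefficients. Thus $h_m$ is measurable with values in $[0,1]$, and each $Q_{y_j}$ commutes with integration in the other variables. Integrating out $y_m,\dots,y_1$ in turn gives $\int h_m\,d\nu^m=(P_\nu^m\chi)(x)$. So~\eqref{eq:series} becomes
\begin{equation}\label{eq:mixture}
 v_\nu(x)=\sum_{m=0}^\infty w_m\int h_m\,d\nu^m\qquad\text{for every }\nu .
\end{equation}
Take $\nu=\mu_n$ and $\nu=\mu$, and subtract. The triangle inequality, Lemma~\ref{lem:count} and~\eqref{eq:weights} give
\[
 \|v_n^*(x)-v^*(x)\|_2\le\sum_{m=0}^\infty w_m\,m\sqrt{\frac2n}=\frac1\rho\sqrt{\frac2n}.
\]
By Markov's inequality, $\Pr\big[|v_n^*(x)-v^*(x)|>\epsilon\big]\le2/(n\rho^2\epsilon^2)\to0$ for every $\epsilon>0$.
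\end{proof}

\section{Proofs from Section~\ref{sec:further}}\label{app:further}

\subsection{Proof of Corollary~\ref{cor:tails}}

We use McDiarmid's inequality~\cite{mcdiarmid}: if a measurable function $F$ of $n$ independent variables changes by at most $c>0$ whenever one variable is changed, then $\Pr[F\ge\Ev F+tc\sqrt n]\le e^{-2t^2}$ for all $t>0$.

\begin{proof}
Changing one sample point affects at most a fraction $m/n$ of the terms in the average $\int h_m\,d\mu_n^m$, each by at most $1$. By~\eqref{eq:mixture} and~\eqref{eq:weights}, it changes $v_n^*(x)$ by at most $c=1/(n\rho)$, whatever $x$ is. The same then holds for $F=|v_n^*(x)-v^*(x)|$, and $\Ev F\le\sqrt2/(\rho\sqrt n)$ by Theorem~\ref{thm:convergence}. This proves the first bound. Taking $t=\sqrt{\log n}$ and applying the Borel--Cantelli lemma gives almost sure convergence.

For the second bound, fix $i$ and let $v_n'$ be the sample voltage after $x_i$ is replaced by a fresh independent draw from $\mu$. The new sample is independent of $x_i$, so the first bound applies to $|v_n'(x_i)-v^*(x_i)|$ conditionally on $x_i$. Also, $|v_n^*(x_i)-v_n'(x_i)|\le c\le1/(\rho\sqrt n)$. Since $\sqrt2+1<3$, a union bound over $i$ finishes the proof.
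\end{proof}

\subsection{Proof of Corollary~\ref{cor:printed}}

\begin{proof}
Let $a_n=\frac1n\sum_jk(x,x_j)$. If $a=0$, then $a_n=0$ almost surely. If $a>0$, then $a_n\to a$ by the law of large numbers, and $\tilde v_n(x)=(1+\rho/a_n)\,v_n^*(x)$ whenever $a_n>0$. The claim now follows from Theorem~\ref{thm:convergence}.
\end{proof}

\end{document}
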